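# A CUBE-ROOT LAW FOR BLACK-BOX LIPSCHITZ CONVEX PROBABILISTIC PROGRAMS UNDER CONTAMINATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

We study a probabilistic program which is convex under a distribution $P$, while scenarios can be drawn only from $(1-\lambda)P+\lambda Q$. Both $P$ and $Q$ are unknown and $Q$ is arbitrary. We assume that the decisions lie in the Euclidean unit ball, that one feasible decision is known, that the constraint is convex at risk levels between $\varepsilon$ and $2\varepsilon$, and that its indicator is $L$-Lipschitz in the mean. For small $\lambda$, polynomially many feasibility tests and convex optimization steps yield, with high probability, a decision whose cost exceeds the uncontaminated optimum by at most a prescribed tolerance. Its loss of reliability is $O((\lambda L^2)^{1/3})$ if the probability function is log-concave, and at most a logarithmic factor more otherwise. The dimension does not enter. This gives computable global contamination bounds. In high dimension, no black-box algorithm with subexponentially many queries improves the order $(\lambda L^2)^{1/3}$, although exhaustive search loses only $O(\lambda)$.

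Key words: Probabilistic constraints, contamination, robust estimation, oracle complexity

MSC 2020: 90C15, 90C31, 90C60, 62F35

## 1 Modeling background

### 1.1 Convex probabilistic programs

Let $g:\mathbb R^n\times\Omega\to\mathbb R^m$ be measurable, let $h(x,\omega)$ be the indicator of the event $g(x,\omega)\le0$, and put $H(x,P)=E_Ph(x,\omega)$. The probabilistic program with risk level $\varepsilon$ is

$$\psi_\varepsilon(P):=\inf\{f(x):x\in\mathcal X\cap\mathcal X_\varepsilon(P)\},\qquad \mathcal X_\varepsilon(P):=\{x\in\mathbb R^n:H(x,P)\ge1-\varepsilon\}.\tag{1}$$

The set $\mathcal X_\varepsilon(P)$ is convex in several important cases:

- for log-concave random right-hand sides [18],
- for one linear constraint with symmetric log-concave coefficients and $\varepsilon\le1/2$ [12],
- for further models when $\varepsilon$ is small [9].

All of these results depend on the exact form of $P$. For discrete distributions, (1) is NP-hard already in the linear case with random right-hand sides [13].

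### 1.2 Contaminated data

Gross errors in the data are modeled by

$$P_\lambda:=(1-\lambda)P+\lambda Q.\tag{2}$$

Branda and Dupačová [2] sought global bounds for the optimal value of (1) under (2). The classical concavity argument fails because the feasible set moves with the distribution. They therefore derived bounds for a substitute problem with an expected penalty and fixed constraints. Local results for specially structured joint constraints are in [7], and general stability theory is surveyed in [20].

These analyses start from a known $P$. With contaminated data, however, only $P_\lambda$ is observed. Little information is lost, since

$$|H(x,P_\lambda)-H(x,P)|\le\lambda\quad\text{for all }x.\tag{3}$$

A global solution of the contaminated problem at level $\varepsilon+\lambda$ thus costs at most $\psi_\varepsilon(P)$, and its true risk is at most $\varepsilon+2\lambda$. But that problem need not be convex. We ask how much reliability must be given up to keep the computation polynomial.

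Two lines of earlier work are closest to this question.

*Approximately convex optimization* uses only an inequality such as (3). Belloni et al. [1] minimize a convex function, known up to a uniform error $\lambda$, with loss $O(n\lambda)$. Following [21], Risteski and Li [19] studied 1-Lipschitz convex functions on the unit ball. They showed that accuracy $\Delta$ with polynomially many evaluations requires $\lambda\lesssim\max\{\Delta^2/\sqrt n,\Delta/n\}$, up to logarithms. For fixed $\lambda$, this approach gives nothing in high dimension.

*Outlier-robust stochastic optimization* [6, 8, 17] achieves errors free of the dimension. It needs scenario gradients which have bounded covariance and average to the gradient of the expected loss. Indicators have no such gradients, and standard smoothing gives a covariance bound which grows with $n$.

Section 2 states a dimension-free bound for convex probabilistic programs that satisfy a Lipschitz condition. It is proved in Section 3 by means of expected quadratic penalties. Section 4 shows that its order is optimal for black-box algorithms, and that the mixture form (2) is essential.

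## 2 Global bounds from contaminated data

Throughout, $0<\varepsilon\le1/4$ and $|\cdot|$ is the Euclidean norm. Decisions are measured in a given norm of the form

$$\|x\|=\max_{1\le k\le K}|A_kx|,$$

where the $A_k$ are matrices. This covers the Euclidean norm ($K=1$) and polyhedral norms. Put $\mathcal U=\{x:H(x,P)>1-2\varepsilon\}$. Our assumptions are the following.

- **(i)** $\mathcal X$ is a convex compact subset of $\{\|x\|\le1\}$. The function $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz in $\|\cdot\|$. A point $x^0\in\mathcal X\cap\mathcal X_\varepsilon(P)$ is known.
- **(ii)** $\mathcal X_{\varepsilon'}(P)$ is convex for $\varepsilon\le\varepsilon'\le2\varepsilon$.
- **(iii)** $H(\cdot,P)$ is continuous, and $P(h(x,\omega)\ne h(x',\omega))\le L\|x-x'\|$ for all $x,x'\in\mathcal U$.

The point $x^0$ may be any safe decision, however expensive. Nothing is assumed about $Q$, and $g$ need not be convex or continuous. The algorithm knows $\mathcal X$, $f$, $x^0$, the norm and the numerical parameters. It learns about $g$, $P$ and $Q$ only by drawing independent scenarios from $P_\lambda$ and evaluating $h$ on them. An upper bound on the proportion of contamination can serve as $\lambda$.

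**Theorem 1** *Assume (i)–(iii) and let $0<\lambda\le L$. Put $\Lambda=1$ if $H(\cdot,P)$ is known to be log-concave on $\mathcal U$, and $\Lambda=1+\log(L/\lambda)$ otherwise. Suppose that*

$$\Delta:=143\,\big(\lambda L^2\Lambda^2\log(3K)\big)^{1/3}\le\varepsilon/2 .$$

*THEN for all $\delta,\alpha\in(0,1)$ and every $Q$, the randomized algorithm of Section 3 returns $\hat x\in\mathcal X$ such that, with probability at least $1-\alpha$,*

$$f(\hat x)\le\psi_\varepsilon(P)+\delta,\qquad H(\hat x,P)\ge1-\varepsilon-\Delta.\tag{4}$$

*The number of its steps is polynomial in $n,K,L,1/\lambda,1/\delta$ and $\log(1/\alpha)$. A step is a random draw, an evaluation of $h$, of $f$ or of a subgradient of $f$, a matrix operation, or a projection on the convex set (11).*

*Moreover, whenever (4) holds, so do the contamination bounds*

$$\psi_{\varepsilon+\Delta+\mu}(P_\mu)\le f(\hat x)\le\psi_{(1-\mu)\varepsilon}(P_\mu)+\delta\qquad\text{for all }\mu\in[0,\lambda].\tag{5}$$

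For polyhedral $\mathcal X$ the projections are semidefinite programs. At $\mu=0$, (5) concerns the unobserved problem. At $\mu=\lambda$ it concerns global optimal values of the observed, generally nonconvex, problem. In the next two examples $L$ does not depend on $n$.

EXAMPLE 1.
Consider $m$ joint constraints $\omega\le Tx$, where $T$ has full column rank and rows $T_k$. Let $\omega=\zeta+\zeta'$, with $\zeta$ log-concave or constant and $\zeta'$ an independent normal vector. The components of $\zeta'$ have variances at least $\sigma^2$ and arbitrary correlations. Then $H(\cdot,P)$ is log-concave [18].

Suppose that $|T_kx|\le R$ on $\mathcal X$ and take $\|x\|=\max_k|T_kx|/R$. Nazarov's inequality [4] states that for all $y$ and $t>0$,

$$P(\zeta'\le y+t\mathbf 1)-P(\zeta'\le y)\le(t/\sigma)(\sqrt{2\log m}+2).$$

Condition on $\zeta$ and compare the componentwise minimum and maximum of $Tx$ and $Tx'$. This gives (iii) with $L=(R/\sigma)(\sqrt{2\log m}+2)$. Hence the loss in Theorem 1 is

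$$\Delta=O\big(\lambda^{1/3}((R/\sigma)\log(3m))^{2/3}\big).$$

EXAMPLE 2.
Consider the constraint $\omega^\top x\le1$, where $\omega$ is log-concave, symmetric about the origin and has identity covariance. Let $0\in\mathcal X\subset\{|x|\le R\}$, $x^0=0$ and $\|x\|=|x|/R$. Assumption (ii) holds by [12].

To check (iii), project $\omega$ on a plane containing $x$ and $x'$. The projection $\bar\omega$ has density at most $c_1e^{-c_2|\bar\omega|}$ with absolute constants [11]. The region where the two indicators differ is swept by the lines $\bar\omega^\top x_t=1$, where $x_t=x+t(x'-x)$ and $0\le t\le1$. Their normal velocity at $\bar\omega$ is

$$|\bar\omega^\top(x'-x)|/|x_t|\le|\bar\omega|^2|x'-x|.$$

The integrals of $|\bar\omega|^2e^{-c_2|\bar\omega|}$ over lines are uniformly bounded. Hence (iii) holds with $L=O(R)$.

## 3 Quadratic penalties and a semidefinite reformulation

We attach a smoothed gradient to each scenario and penalize the square of its effect. The penalty is bounded below, so contamination cannot lower its expectation by much. The difficulty is that the second moments of these gradients are controlled only on average over the directions used for smoothing. We therefore let the algorithm carry a covariance matrix together with the decision, and smooth with that same matrix. Control on average is then enough.

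Several ingredients are borrowed. Gaussian smoothing is standard [15]. Smoothing adapted to the algorithm's own distribution appears in [3]. The control of outliers by second moments underlies robust mean estimation [5]. The relaxation (11) is of the type studied in [14], and the alternation of objective and constraint steps is due to Polyak [16].

After a linear change of coordinates we may assume $K^{-1}\sum_kA_k^\top A_k=I$, so that $|x|\le\|x\|\le\sqrt K|x|$. Write $H=H(\cdot,P)$ and $p=1-\varepsilon$, and fix an optimal solution $x^*$ of (1). Put

$$\eta=\frac{\Delta}{13},\qquad\theta=\frac\eta\Lambda,\qquad\tau=\sqrt{8\log(3K)},\qquad w=\frac{\eta}{2\tau L},\qquad\beta=\frac{2\lambda}{\theta}.$$

Then $11\lambda\le\eta\le\varepsilon/26$. Apply (iii) along a segment up to its first exit from $\mathcal U$. By continuity,

$$H(y)-L\|y'-y\|>1-2\varepsilon\quad\Longrightarrow\quad y'\in\mathcal U,\quad |H(y')-H(y)|\le L\|y'-y\|.\tag{6}$$

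### 3.1 Scanning a segment

For $x\in\mathcal X$ let $y(s)=x+s(x^0-x)$ and $J=\lceil2L/\eta\rceil$. To *scan* $x$ means to estimate $H(y(s))$ at the grid points $s=0,1/J,\dots,1$. The scan is *correct* if all errors are at most $\eta$. We *accept* $x$ if all estimates are at least $p-12\eta$. After a correct scan, an accepted point satisfies $H(x)\ge p-\Delta$.

If $x$ is rejected, let $s_1$ and $s_2$ be the largest grid points with estimates below $p-12\eta$ and $p-6\eta$, respectively. Put $s_0=\eta/(2L)$. Let $\nu$ be the distribution on $[s_1,s_2]$ with density proportional to $1/(s+s_0)$, or the point mass if $s_1=s_2$.

**Lemma 1** *Let $x$ be rejected by a correct scan. Then $y(s)+e\in\mathcal U$ for all $s\in[s_1,s_2]$ and $\|e\|\le\eta/L$. For almost every such $e$,*

$$\int\nabla H(y(s)+e)^\top(x^*-x)\,\nu(ds)\ge\theta.\tag{7}$$

Proof:
Since $H(x^0)\ge p$, we have $s_1\le s_2<1$. Consecutive points of the scan are at distance at most $\eta/L$. Applying (6) at the grid points that follow $s_1$ and $s_2$ gives

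$$p-14\eta\le H(y(s_1))<p-11\eta,\qquad p-8\eta\le H(y(s_2))<p-5\eta.$$

In particular $s_1<s_2$. Let $s\in[s_1,s_2]$. The point $y(s)$ lies between $y(s_1)$ and $x^0$, and $y(s_2)$ lies between $y(s)$ and $x^0$. Hence (ii) implies $p-14\eta\le H(y(s))<p-5\eta$. By (6), the point $y'=y(s)+e$ belongs to $\mathcal U$ and

$$p-15\eta\le H(y')<p-4\eta .$$

The function $H$ is Lipschitz on the open set $\mathcal U$. By the theorems of Rademacher and Fubini, for almost every $e$ it is differentiable at $y'$ for almost every $s$. Fix such $e$ and $s$.

*General case.* Put $x'=x^*+e-s_0(x^0-x)$. Then $\|x'-x^*\|\le2\eta/L$, so $H(x')\ge p-2\eta>H(y')$. By (ii), $\nabla H(y')^\top(x'-y')\ge0$. Since $x'-y'=x^*-x-(s+s_0)(x^0-x)$, this reads

$$\nabla H(y')^\top(x^*-x)\ge(s+s_0)\frac{d}{ds}H(y(s)+e).$$

The normalizing constant of $\nu$ is at most $\log(1+2L/\eta)\le1+\log(L/\lambda)$. Also $H(y(s_2)+e)-H(y(s_1)+e)\ge3\eta-2\eta=\eta$. Integration gives (7).

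*Log-concave case.* For $x'\in\{x^*,x^0\}$,

$$\nabla H(y')^\top(x'-y')\ge H(y')\log\frac{p}{H(y')}\ge\frac{p-H(y')}2\ge2\eta .$$

As $|\nabla H(y')^\top e|\le\eta$, we obtain $\nabla H(y')^\top(x'-y(s))\ge\eta$ for both points. Finally,

$$x^*-x=(x^*-y(s))+\frac{s}{1-s}(x^0-y(s)),$$

so the integrand in (7) is at least $\eta$. ∎

### 3.2 Scenario gradients

Let $\Sigma$ be positive definite with $\operatorname{tr}(A_k\Sigma A_k^\top)\le2$ for all $k$. Let $B=\Sigma^{1/2}$ and let $z$ be a standard normal vector in $\mathbb R^n$. Define

$$r(z)=\min\{1,(2-\|Bz\|/\tau)^+\},\qquad u(z)=r(z)z-\nabla r(z),$$

$$\hat a(s,\omega,z)=\big[h(y(s)+wBz,\omega)-h(y(s),\omega)\big](wB)^{-1}u(z),\qquad a(s,\omega)=E_z\hat a(s,\omega,z).\tag{8}$$

**Lemma 2** *If $x$ is rejected by a correct scan, then*

$$E_{\nu\otimes P}\big[a^\top(x^*-x)\big]\ge\theta/2,\qquad \beta\,E_{\nu\otimes P_\lambda}\big[a^\top\Sigma a\big]\le\theta/8.\tag{9}$$

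Proof:
The variable $|A_kBz|^2$ is a combination of squared standard normal variables, with nonnegative weights of sum at most 2. By Jensen's inequality, $E\exp(|A_kBz|^2/8)\le E\exp(z_1^2/4)=\sqrt2$. Thus $\|Bz\|>\tau$ has probability at most $\sqrt2Ke^{-\tau^2/8}<1/2$, and $Er\ge1/2$.

Next, $|\nabla r|\le\sqrt2/\tau\le1/2$ almost everywhere. Therefore

$$E(c^\top u)^2\le\tfrac94|c|^2\quad\text{for all }c\in\mathbb R^n.\tag{10}$$

Both $r$ and $u$ vanish outside $Z=\{z:\|wBz\|\le\eta/L\}$. By Lemma 1, $y(s)+wBz\in\mathcal U$ on $Z$. Hence $[H(y(s)+wBz)-H(y(s))]\,r(z)$ is a Lipschitz function of $z$ with compact support. Gaussian integration by parts gives

$$E_Pa(s,\omega)=E_z\big[r(z)\nabla H(y(s)+wBz)\big].$$

Since $wBz$ has a density, (7) and $Er\ge1/2$ yield the first inequality.

By (10) and the Cauchy–Schwarz inequality, for each $s$ and $\omega$,

$$w^2|Ba(s,\omega)|^2\le\tfrac94\operatorname{Prob}_z\big(z\in Z,\ h(y(s)+wBz,\omega)\ne h(y(s),\omega)\big).$$

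For fixed $z\in Z$ the two indicators differ with $P_\lambda$-probability at most $\eta+\lambda$, by (iii). Consequently

$$E_{\nu\otimes P_\lambda}[a^\top\Sigma a]\le9\tau^2L^2(\eta+\lambda)/\eta^2\le10\tau^2L^2/\eta .$$

The second inequality follows because $\eta\theta^2=1331\,\lambda L^2\log(3K)\ge160\,\lambda\tau^2L^2$. ∎

### 3.3 The penalty cut

The algorithm works on the convex compact set

$$\mathcal K=\{(x,Y):x\in\mathcal X,\ Y\succeq xx^\top,\ \operatorname{tr}(A_kYA_k^\top)\le1\ \ \forall k\},\tag{11}$$

which does not depend on any distribution. We use the Euclidean product for $x$ and the trace product for the symmetric matrix $Y$. On $\mathcal K$ we have $|x|\le1$ and $\operatorname{tr}Y\le1$, so its squared diameter is at most 6. It contains $W^*=(x^*,x^*x^{*\top})$.

For $W=(x,Y)\in\mathcal K$ we apply (8) with

$$\Sigma=Y-xx^\top+I/(nK).$$

This choice is admissible because $\operatorname{tr}(A_kA_k^\top)\le nK$. Put

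$$\bar a=E_{\nu\otimes P_\lambda}a,\qquad M=E_{\nu\otimes P_\lambda}aa^\top,\qquad D=(\bar a-2\beta Mx,\ \beta M).$$

Only the observed distribution enters these expectations.

**Lemma 3** *If $x$ is rejected by a correct scan, then $\langle D,W^*-W\rangle\ge\theta/8$.*

Proof:
Let $d=x^*-x$ and consider the penalty $\vartheta(t)=t+\beta t^2$. Expanding the square gives

$$\langle D,W^*-W\rangle=E_{\nu\otimes P_\lambda}\vartheta(a^\top d)-\beta\operatorname{tr}\big(M(Y-xx^\top)\big).$$

Under $P$ we use $\vartheta(t)\ge t$, and under $Q$ we use $\vartheta(t)\ge-1/(4\beta)$. By (9), the expected penalty is at least

$$(1-\lambda)\frac\theta2-\frac{\lambda}{4\beta}=(1-\lambda)\frac\theta2-\frac\theta8\ge\frac\theta4.$$

The subtracted term is at most $\beta\operatorname{tr}(M\Sigma)\le\theta/8$, again by (9). ∎

### 3.4 The algorithm

Put $V=3n\sqrt K/(2w)$, $\Gamma=\sqrt K+V+3\beta V^2$, $\gamma=\min\{\delta,\theta/8\}$ and

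$$N_0=\lceil12\Gamma^2/\gamma^2\rceil\,\lceil\log_2(2/\alpha)\rceil,\qquad N_1=\lceil2\eta^{-2}\log(4N_0(J+1)/\alpha)\rceil.$$

Start from $W=(x^0,x^0x^{0\top})$ and repeat the following $N_0$ times.

1. Write $W=(x,Y)$ and scan $x$. Each estimate is the average of $h$ over $N_1$ new scenarios from $P_\lambda$.
2. If $x$ is accepted, record it. Put $\hat D=(-f'(x),0)$, where $f'(x)$ is a subgradient.
3. If $x$ is rejected, draw $s\sim\nu$, $\omega\sim P_\lambda$ and standard normal vectors $z',z''$, all independently. Put $a'=\hat a(s,\omega,z')$, $a''=\hat a(s,\omega,z'')$ and
$$\hat M=\tfrac12(a'a''^\top+a''a'^\top),\qquad\hat D=(a'-2\beta\hat Mx,\ \beta\hat M).$$
4. Replace $W$ by the projection $W^+$ of $W+\gamma\Gamma^{-2}\hat D$ on $\mathcal K$.

Return the cheapest recorded point, or $x^0$ if there is none.

Proof of Theorem 1:
By (3), the bias of each estimate is at most $\lambda\le\eta/2$. By Hoeffding's inequality [10] and the choice of $N_1$, all scans are correct with probability at least $1-\alpha/2$.

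Below, expectations are conditional on the past and on the current scan. In step 3, the vectors $a'$ and $a''$ are independent given $(s,\omega)$, with common mean $a(s,\omega)$. Hence $E\hat D=D$. By (10) and $\Sigma\succeq I/(nK)$, both have second moment at most $V^2$ given $(s,\omega)$. It follows that $E|\hat D|^2\le\Gamma^2$. The same bound holds in step 2, as $|f'(x)|\le\sqrt K$.

Call an iteration *terminal* if its scan is incorrect, or if it accepts a point with $f(x)\le f(x^*)+\delta$. In every other iteration $\langle E\hat D,W^*-W\rangle\ge\gamma$. This follows from convexity of $f$ in step 2 and from Lemma 3 in step 3. Since projections are nonexpansive,

$$E|W^+-W^*|^2\le|W-W^*|^2-\gamma^2/\Gamma^2 .$$

Sum this inequality up to the first terminal iteration. From any starting point in $\mathcal K$, the expected number of iterations preceding it is at most $6\Gamma^2/\gamma^2$. By Markov's inequality, each block of $\lceil12\Gamma^2/\gamma^2\rceil$ iterations contains a terminal one with conditional probability at least $1/2$. So the whole run contains one with probability at least $1-\alpha/2$.

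Thus, with probability at least $1-\alpha$, all scans are correct and some recorded point costs at most $\psi_\varepsilon(P)+\delta$. All recorded points then satisfy $H\ge p-\Delta$, which proves (4). The count of steps follows from the definitions and $\eta\ge11\lambda$.

Finally, for every $x$,

$$(1-\mu)(1-H(x))\le1-H(x,P_\mu)\le1-H(x)+\mu .$$

The right inequality shows that $\hat x\in\mathcal X_{\varepsilon+\Delta+\mu}(P_\mu)$. The left one shows that $\mathcal X_{(1-\mu)\varepsilon}(P_\mu)\subset\mathcal X_\varepsilon(P)$. Together with (4), they give (5). ∎

## 4 Limits of black-box algorithms

In view of (3), one might hope for a loss of order $\lambda$. We show that the cube root is necessary, even for algorithms with much more information than ours. They may know $P_\lambda$ exactly and use unlimited computation. They learn about $g$ through *local queries*. A local query at $x$ returns, for every $\omega$, the germ of $g(\cdot,\omega)$ at $x$. This includes its value and all existing derivatives.

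**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $0<\lambda\le L/343$ and $(\lambda L^2)^{1/3}\le\varepsilon$.*

*THEN there are $b=b(\lambda,L)>0$ and, for infinitely many $n$, a finite family of instances $(g,P,Q)$ with decisions in $\mathbb R^{n+1}$, such that:*

- *all instances have the same $\mathcal X$, $f$, $x^0$ and $P_\lambda$;*
- *each satisfies (i)–(iii) in the Euclidean norm, with $H(\cdot,P)$ concave on $\mathcal U$;*
- *for every randomized algorithm that makes at most $e^{bn}$ local queries there is an instance on which, with probability at least $1-6e^{-bn}$, its output $\hat x\in\mathcal X$ satisfies*

$$f(\hat x)>\psi_\varepsilon(P)+\tfrac14\qquad\text{or}\qquad H(\hat x,P)<1-\varepsilon-c(\lambda L^2)^{1/3}.$$

As in [19, 21], we hide a random direction. Here it must stay hidden although each scenario can be inspected separately. We use pairs of scenario types whose effects cancel under $P_\lambda$. In a few unknown pairs, one type consists entirely of contamination.

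Proof:
Let $\ell=\lceil(L/\lambda)^{1/3}\rceil\ge7$ and let $n$ be a multiple of $\ell^2$. The instances are indexed by vectors $v\in\{0,\pm1\}^n$ whose support $I_v$ has $n/\ell^2$ elements. Put $z^v=\ell^2v/\sqrt n$, so that $|z^v|=\ell$.

*Step 1: auxiliary functions.* Fix a smooth radial function $\chi:\mathbb R^n\to[0,1]$, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$, whose profile does not depend on $n$. Put

$$\phi_i(z)=\chi(z)\tanh(\sqrt n z_i),\qquad S_v(z)=\frac1n\sum_iv_i\tanh(\sqrt nz_i),\qquad R_v=\chi S_v.$$

We have $|S_v|\le\ell^{-2}$ and $|\nabla S_v|\le1$, and the Hessian of $S_v$ has operator norm at most 1. Hence there is an absolute constant $C\ge1$ which bounds $|\nabla\chi|$, $|\nabla R_v|$ and the operator norm of $\nabla^2R_v$, and for which

$$\frac1n\sum_i|\phi_i(z)-\phi_i(z')|\le C|z-z'|.\tag{12}$$

Let $q(z)=|z|^2/2$ for $|z|\le2$ and $q(z)=2|z|-2$ otherwise. The function $R_v-Cq$ is $C^1$, has a negative semidefinite Hessian for $|z|<2$, and equals $-Cq$ elsewhere. It is therefore concave, and it vanishes at 0. Thus

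$$\Phi_v=R_v-2Cq$$

is concave, $C^1$ and $5C$-Lipschitz, and $\Phi_v\le1/49$.

*Step 2: blind points.* Call $z$ *blind* for $v$ if both conditions hold:

(a) $|z^\top z^v|\le|z|/(200C)$;

(b) either $|z|>1/2$, or $\sqrt n|z_i|\le1$ for at least half of the indices $i\in I_v$.

The origin is always blind. Fix $z\ne0$ and draw $v$ uniformly. Put $b=(400C\ell^2)^{-2}$. By Hoeffding's inequality for the signs, (a) fails with probability at most $2e^{-2bn}$.

If $|z|\le1/2$, at most $n/4$ indices satisfy $\sqrt n|z_i|>1$. By Hoeffding's inequality for sampling without replacement, (b) fails with probability at most $e^{-n/(8\ell^2)}\le e^{-2bn}$. So $z$ is blind with probability at least $1-3e^{-2bn}$.

Let $\Pi_z(z')=\Phi_v(z)+\nabla\Phi_v(z)^\top(z'-z)$ be the tangent plane at $z$. We claim that

$$\Pi_z(z^v)\ge1/10\quad\text{for every blind }z.\tag{13}$$

Indeed, concavity of $R_v-Cq$ gives

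$$\Phi_v(z)-\nabla\Phi_v(z)^\top z\ge C\big(\nabla q(z)^\top z-q(z)\big)=C\min\{|z|^2/2,2\}.$$

Further, $\nabla\Phi_v=\chi\nabla S_v+(S_v\nabla\chi-2C\nabla q)$. The vector in parentheses is parallel to $z$ and has length at most $5C$. By (a), its product with $z^v$ is at least $-1/40$. Therefore

$$\Pi_z(z^v)\ge\min\{|z|^2/2,2\}+\frac{\chi(z)}{|I_v|}\sum_{i\in I_v}\cosh^{-2}(\sqrt nz_i)-\frac1{40}.$$

The first two terms are nonnegative. If $|z|>1/2$, the first is at least $1/8$. Otherwise, by (b), the second is at least $\frac12\cosh^{-2}(1)>1/8$. This proves (13).

Now define

$$\Psi_v(z')=\min\Big\{1,\ \inf\{\Pi_z(z'):z\in\mathbb R^n,\ \Pi_z(z^v)>1/12\}\Big\}.$$

This function is concave and $5C$-Lipschitz, $\Psi_v\ge\Phi_v$, and $\Psi_v(z^v)\ge1/12$. By (13) and continuity, $\Psi_v=\Phi_v$ in a neighborhood of each blind point. In particular $\Psi_v(0)=0$.

*Step 3: the instances.* Decisions are pairs $(x,t)$, and we write $z=2\ell x$. Let

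$$\mathcal X=\{|x|\le\tfrac12,\ 0\le t\le\tfrac12\},\qquad f(x,t)=t,\qquad x^0=(0,\tfrac12).\tag{14}$$

Put $\rho=L/(5C\ell)$ and $\mu=\rho/(2\ell^2)$. Then

$$\mu\le\lambda,\qquad(\lambda L^2)^{1/3}/(10C)\le\rho\le\varepsilon/5 .$$

With $p=1-\varepsilon$, define $G_v$ and $\Theta_v$ by

$$G_v(x,t)=p+\frac{\rho}{4(1-\mu)}\Big(\Psi_v(z)+\frac{\min\{t,1/2\}}6-\frac1{12}\Big),$$

$$(1-\rho)\Theta_v(x,t)=(1-\mu)G_v(x,t)-\frac{\rho-\mu}2-\frac\rho4R_v(z).$$

The function $G_v$ is concave. Also $(1-\rho)\Theta_v\le(1-\mu)p+\mu/2\le p$, so $\Theta_v\le1$.

The observed distribution $\hat P$ has two kinds of scenarios.

- With probability $\rho$, $\omega=(i,\sigma,\xi)$ is uniform on $\{1,\dots,n\}\times\{\pm1\}\times[-1,1]$. Then $g=\xi-\sigma\phi_i(z)$.
- With probability $1-\rho$, $\omega=(0,0,\xi)$ with $\xi$ uniform on $[0,1]$. Then $g=\xi-\Theta_v(x,t)$.

The event $\{i\in I_v,\ \sigma=-v_i\}$ has probability $\mu$. Let $P$ be $\hat P$ conditioned on its complement. Then $\hat P\ge(1-\lambda)P$, so $\hat P=P_\lambda$ for a suitable $Q$.

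Scenarios of the first kind contribute to $H(\cdot,P)$ the amount

$$H^1=\frac{(\rho-\mu)/2+\rho R_v/4}{1-\mu}\le\rho<\frac12.$$

Those of the second kind contribute $(1-\rho)\Theta_v^+/(1-\mu)$. Hence $H=\max\{G_v,H^1\}$. It follows that $H$ is continuous, that (ii) holds, and that $H=G_v$ is concave on $\mathcal U$.

By (12) and the Lipschitz bounds for $\Psi_v$ and $R_v$, the indicators at $(x,t)$ and $(x',t')$ differ with $P$-probability at most

$$\frac{4C\ell\rho\,|x-x'|+\rho|t-t'|/24}{1-\mu}\le L\,|(x,t)-(x',t')|.$$

This gives (iii). Both $x^0$ and $(z^v/(2\ell),0)$ lie in $\mathcal X$ and satisfy $G_v\ge p$. So (i) holds and $\psi_\varepsilon(P)=0$.

*Step 4: the queries.* Near a blind point, $\Psi_v-R_v=-2Cq$. There $g$ coincides with a function $g_0$ which does not depend on $v$.

Fix the random choices of the algorithm and answer its queries according to $g_0$, stopping after at most $e^{bn}$ queries. The queries and the output form a list of at most $e^{bn}+1$ points that is independent of $v$. For uniform $v$, all of them are blind with probability at least $1-6e^{-bn}$. In that case the run on instance $v$ is identical to this run.

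A blind output with $t\le1/4$ satisfies

$$G_v\le p+\frac{\rho}{4(1-\mu)}\Big(\frac1{49}+\frac1{24}-\frac1{12}\Big)<p-\frac\rho{192},$$

and hence $H<p-\rho/192$. Averaging over the random choices of the algorithm, and then fixing a suitable $v$, proves the theorem with $c=1/(1920C)$. ∎

Stability results are often stated for all perturbations which are small in a probability metric [20]. Lemma 3 uses more: contamination adds scenarios but removes none. The last example shows that this difference matters.

EXAMPLE 3.
Keep (14). Let $v\in\{\pm n^{-1/2}\}^n$, $0<\kappa\le1/8$ and $\mu=\varepsilon\kappa$. Denote by $[\cdot]_\kappa$ the projection on $[-\kappa,\kappa]$, and put

$$G_v=p+\frac\varepsilon2\Big(\min\{v^\top x,\tfrac12\}+\min\{t,\tfrac12\}-\frac12\Big),\qquad H^1=\frac\mu2+\frac\varepsilon2[v^\top x]_\kappa .$$

Under $P$ there are again two kinds of scenarios.

- With probability $\mu$, $g=\xi-v^\top x$ with $\xi$ uniform on $[-\kappa,\kappa]$.
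- With probability $1-\mu$, $g=\xi-(G_v-H^1)/(1-\mu)$ with $\xi$ uniform on $[0,1]$.

We have $0\le H^1\le\mu$ and $G_v\le1-\mu$, so $H=\max\{G_v,H^1\}$. Assumptions (i)–(iii) hold with $L=2\varepsilon$, and $H$ is concave on $\mathcal U$. The point $(v/2,0)$ shows that $\psi_\varepsilon(P)=0$.

Let $P'$ be $P$ conditioned on the second kind. Its total variation distance from $P$ is $\varepsilon\kappa$. Consider an algorithm which sees only scenarios from $P'$ and makes $N$ local queries, at points of norm at most 2. For this value of $L$, the algorithm of Section 3 also queries only such points.

Where $|v^\top x|<\kappa$, the answers do not depend on $v$. By Hoeffding's inequality and the argument of Step 4, for some $v$ the output satisfies $|v^\top x|<\kappa$ with probability at least $1-2(N+1)e^{-n\kappa^2/8}$. It then has either $t>1/4$ or $H<p-\varepsilon/16$.

Take $\kappa=n^{-1/2}\log n$ and $N$ polynomial in $n$. The perturbation tends to zero as $n\to\infty$, but the loss $\varepsilon/16$ remains. Hence the mixture (2) in Theorem 1 cannot be replaced by closeness in total variation.

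## 5 Conclusions

Under (i)–(iii), a small contamination of a convex probabilistic program can be handled with polynomial effort and without identifying $P$. The loss of reliability depends on $\lambda$, $L$ and $\log K$, but not otherwise on the dimension. The resulting bounds (5) are global and refer to the probabilistic program itself.

For the Euclidean norm and log-concave probability functions, Theorems 1 and 2 match in their common range of parameters. In high dimension, the best loss attainable with polynomially many black-box queries has order $(\lambda L^2)^{1/3}$. When only the level sets are convex, the two bounds differ by the factor $(1+\log(L/\lambda))^{2/3}$.

The constants and the degree of the polynomial have not been optimized, and the algorithm is not proposed as a practical method. The lower bound uses functions $g$ which are not convex in $x$. It does not exclude smaller losses for explicitly given models, such as normal data whose parameters can be estimated robustly [5]. We leave open the best order for linear constraints with general log-concave right-hand sides.
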